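\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\Y}{\mathcal Y}
\newcommand{\X}{\mathcal X}
\newcommand{\U}{\mathcal U}
\newcommand{\PP}{\mathcal P}
\newcommand{\RR}{\mathcal R}
\newcommand{\K}{\mathcal K}
\newcommand{\bx}{\mathbf x}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\size}{\operatorname{size}}

\begin{document}
\title{Efficient finite-sample inference in semiparametric incomplete models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We construct a confidence region for incomplete models in which both the latent
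distribution and the support restriction may involve infinite-dimensional
unknowns. It has valid coverage at every sample size and under every selection
mechanism, and its critical values do not depend on the model. We show that this
one region yields an optimal test of every hypothesis about the structure. With
finitely many outcomes, the hypothesis only needs to be measurable. To each
hypothesis we attach a set of distributions, its \emph{sample closure}. Inside
that set, no test has power above its size, at any sample size. Outside it, the
type~II error and the $p$-value of our test vanish at exponential rates that we
characterize and that no test can improve, even one that knows the alternative
and assumes i.i.d.\ selection. With continuous outcomes, the same holds under a
closure condition that cannot be dropped. The results cover games with unknown
shock distributions, nonparametric heterogeneity, subvectors and counterfactuals.

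\medskip
\noindent\textit{Keywords}: Incomplete models, independence restrictions,
finite-sample inference, testability, large deviations, efficiency.

\smallskip
\noindent\textit{JEL codes}: C12, C14, C57
\end{abstract}

\maketitle

\section*{Introduction}

An incomplete model specifies which outcomes are possible, given observed
covariates and latent shocks that are independent of them. It does not say how
one of these outcomes is chosen. Games with multiple equilibria (Jovanovic,
1989; Tamer, 2003), English auctions (Haile and Tamer, 2003) and generalized
instrumental variable models (Chesher and Rosen, 2017) have this form. Economic
reasoning can justify the set of possible outcomes and the independence
restriction. It seldom justifies a parametric family for the shocks.

When such a family is imposed, Li and Henry (2022) obtain exact finite-sample
confidence regions from an optimal-transport statistic. Following Epstein, Kaido
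and Seo (2016), they let selection be arbitrarily dependent across observations.
They also prove \emph{maximal consistency}: their test eventually rejects any
exchangeable process that some valid test eventually rejects. They leave open the
extension to semiparametric models with independence restrictions, and they do
not address the speed at which false values are rejected. We therefore ask which
hypotheses about an incomplete model can be refuted without parametric
assumptions, how fast they can be refuted, and whether one procedure attains that
speed for all of them.

We answer all three questions. Our procedure groups the data into cells at
several resolutions. It retains a structure if, at each resolution, the observed
cell frequencies are close in relative entropy to frequencies the structure can
produce \emph{at the observed covariate values}. The critical values are in
closed form and depend only on the level and the resolution. In particular, they do not
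depend on the dimension of the latent variable or of the nuisance parameters.

Our main result is that this region is efficient for every hypothesis and against
every alternative. At a fixed level, the probability of not rejecting a false
hypothesis vanishes at the best possible exponential rate. So does the $p$-value.
The comparison is with all tests that control size under i.i.d.\ sampling,
including those designed for the hypothesis and the alternative at hand. To
exponential order, there is thus no cost to projecting an infinite-dimensional
region, to not knowing the alternative, or to allowing dependent selection. With
finitely many outcomes, we assume no compactness, convexity, continuity or entropy
bound.

At this level of generality the efficiency bound must first be found. It is not
the relative entropy between the alternative and the null, because a distribution
far from the null may be impossible to reject. Nor is it the relative entropy to
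the weak closure of the null, which contains distributions that are easy to
reject. We show that the right set consists of the distributions that the model
can approximately reproduce on a large random sample of their own covariates,
when the structure is chosen after the covariates are drawn. We call it the
\emph{sample closure}. In compact models with a closed graph, it gives back the
sharp identified set. In other models it determines the smallest set to which a
valid confidence region can shrink, and this can be an interval even for a point
identified parameter.

Asymptotic inference with unrestricted latent distributions is developed in
Kitamura and Stoye (2018), Fang, Santos, Shaikh and Torgovitsky (2023) and
Botosaru, Loh and Muris (2026). The closest finite-sample proposal is Kaido and
Zhang (2025). Their split-sample likelihood ratio test allows nonparametric
components when outcomes are finite, and its power is assessed by simulation.
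Kaido and Zhang (2019) derive minimax tests between simple parametric hypotheses,
and Kaido and Molinari (2024) base inference on relative entropy projections onto
predicted distributions. Bugni, Canay and Kim (2026) give finite-sample
permutation tests of compatibility between two distributions, and Gao and Li
(2026) give finite-sample semiparametric inference on network formation. Li (2026)
studies a different closure of the identified set, under moment restrictions. To
our knowledge, no earlier work gives an efficiency bound for arbitrary hypotheses
about incomplete models, or a test that attains it.

Our statistic descends from the multinomial test of Hoeffding (1965), which
Tusn\'ady (1977) and Zeitouni and Gutman (1991) carry over to general sample
spaces. The efficiency criteria are those of Hoeffding, of Hodges and Lehmann
(1956) and of Bahadur (1967). Kitamura (2001), Canay (2010), Canay and Otsu (2012)
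and Kitamura, Santos and Shaikh (2012) apply such criteria to unconditional moment
restrictions. Impossibility results for particular hypotheses include Canay,
Santos and Shaikh (2013) and Shah and Peters (2020), and Bertanha and Moreira
(2020) relate impossibility to total variation and weak closures. Kraft (1955)
gives a general criterion for the existence of a test at a given sample size. Our
bound uses resampling from a large sample, a device we take from Barber (2020).
What we add is that resampling accounts for \emph{every} failure of testability,
and that it leads to the exact error rates.

\subsubsection*{Notation and preliminaries}
The spaces $\Y,\X,\U$ of outcomes, covariates and latent variables are Polish. We
embed $\Y$ and $\X$ in compact metric spaces $\bar\Y$ and $\bar\X$, with
$\bar\Y=\Y$ if $\Y$ is compact. Let $\bar\PP$ be the compact space of
probability measures on $\bar\Y\times\bar\X$, and $\PP$ the set of those
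concentrated on $\Y\times\X$. We write $R_X$ for the covariate marginal of $R$,
$R^n$ for its $n$-fold product and $Rf$ for $\int f\,dR$. Weak convergence is
metrized by $\rho(R,R'):=\sum_{l\ge1}2^{-l}|Rf_l-R'f_l|$, where $(f_l)$ is dense
in the unit ball of $C(\bar\Y\times\bar\X)$. Relative entropy is denoted $H$. It
satisfies
\begin{equation}\tag{DV}\label{eq:DV}
H(P|R)=\sup_\psi\,\{P\psi-\log Re^\psi\},
\end{equation}
where $\psi$ ranges over either the continuous or the bounded measurable
functions (Dembo and Zeitouni, 1998, section~6.2). For a function $D$ of $m$
arguments and a vector $\mathbf z$ of length at least $m$, $\Av_{\mathbf z}D$ is
the average of $D(z_{i_1},\dots,z_{i_m})$ over all tuples of distinct indices.
Measurable means universally measurable.

\subsubsection*{Overview}
Section~\ref{sec:model} sets out the framework. Section~\ref{sec:inference}
constructs the region and states its validity and optimality.
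Section~\ref{sec:refine} computes sample closures and treats subvectors and
counterfactuals. Appendix~\ref{sec:proofs} contains the proofs and
appendix~\ref{sec:lemmas} the lemmas they use.

\section{Theoretical framework}\label{sec:model}

\subsection{Structural model}
Structures are indexed by a Polish space $\mathcal S$. A structure $s$ specifies
a distribution $Q_s$ on $\U$ and a set $\Gamma_s(u,x)\subseteq\Y$ of predicted
outcomes for each $(u,x)$. The following is maintained throughout.

\begin{assumption}\label{ass:meas}
The map $s\mapsto Q_s$ is Borel, the graph
$\{(s,u,x,y):y\in\Gamma_s(u,x)\}$ is Borel, and each $\Gamma_s(u,x)$ is nonempty.
\end{assumption}

\begin{definition}
$\PP_s^{(n)}$ is the set of distributions of samples $(Y_i,X_i)_{i\le n}$ such
that $Y_i\in\Gamma_s(U_i,X_i)$ almost surely for all $i$, for some
$(U_i)_{i\le n}\sim Q_s^n$ independent of $(X_i)_{i\le n}$. We write
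$\PP_s:=\PP_s^{(1)}$.
\end{definition}

This is the sampling model of Li and Henry (2022). The covariates may have any
joint distribution, and each outcome may be selected in view of the entire latent
sample.

\subsection{Examples}

\begin{example}[Entry with an unknown shock distribution]\label{ex:entry}
Each of $r$ firms earns $x_j\gamma+\Delta\sum_{l\ne j}y_l+u_j$ if it enters and
zero otherwise. The structure is $s=(\theta,Q)$, where $\theta=(\gamma,\Delta)$
lies in a compact set and $Q$ is any distribution on $[-\infty,\infty]^r$. The
predicted outcomes are the pure Nash equilibria, which exist because the game has
a potential.
\end{example}

\begin{example}[Nonparametric preferences and latent choice sets]\label{ex:choice}
The latent variable $u$ is an entire continuous utility function, defined on a
finite set of products and a compact set of covariates. As in Barseghyan,
Coughlin, Molinari and Teitelbaum (2021), a product is predicted if it is best in
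some choice set of a given minimal size. The distribution $Q$ is unknown, and a
hypothesis may place any shape restriction on its support.
\end{example}

\begin{example}[English auctions]\label{ex:auction}
Valuations $u\in[0,1]^r$ are i.i.d.\ from an unknown distribution, and $x$ is the
minimum bid increment. Bids $y\in[0,1]^r$ are predicted if $y_j\le u_j$ for all
$j$ and the second highest valuation is at most $\max_jy_j+x$. The set of
admissible latent distributions is not convex.
\end{example}

\begin{example}[Partially linear logit]\label{ex:logit}
Let $X=(D,Z)\in\{0,1\}\times[0,1]$ and $Y=1\{\theta D+g(Z)\ge U\}$, with $U$
logistic. The structure is $(\theta,g)$, where $\theta$ lies in a compact
interval $\Theta$ and $g$ is continuous with $|g|\le M$. This model is complete.
We use it to show how the sample closure can differ from the null.
\end{example}

\subsection{Target of inference}
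A \emph{hypothesis} is a nonempty Borel set $S\subseteq\mathcal S$. It may fix a
parameter, a subvector or a counterfactual, or impose a specification. Let
$\PP_S:=\bigcup_{s\in S}\PP_s$. A \emph{test} is a measurable map
$\phi_n:(\Y\times\X)^n\to[0,1]$, and
\[
\size_S(\phi_n):=\sup_{P_0\in\PP_S}P_0^n\phi_n .
\]
Our procedure will control rejection probabilities over
$\bigcup_{s\in S}\PP_s^{(n)}$. In the efficiency comparisons, competitors are only
held to $\size_S$, which presumes i.i.d.\ data.

\section{Finite-sample inference}\label{sec:inference}

\subsection{Test statistic}
Let $C_s(x)$ be the convex set of distributions of outcomes $Y$ such that
$Y\in\Gamma_s(U,x)$ almost surely for some $U\sim Q_s$. A \emph{design} is a
vector $\bx=(x_1,\dots,x_m)\in\X^m$. The \emph{trace} of $S$ on $\bx$, and the
joint distributions it induces, are
\[
\K_S(\bx):=\bigcup_{s\in S}\ \prod_{i\le m}C_s(x_i),\qquad
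\RR_S(\bx):=\Big\{\frac1m\sum_{i\le m}q_i\otimes\delta_{x_i}:\ q\in\K_S(\bx)\Big\}.
\]
Drawing $i$ uniformly and independently of $U$ shows that
$\RR_S(\bx)\subseteq\PP_S$. We write $\RR_s$ when $S=\{s\}$.

For each $k\ge1$, fix Borel partitions of $\bar\X$ into $a_k$ cells and of
$\bar\Y$ into $b_k$ cells, with maximal diameters that tend to zero as $k$ grows.
If $\Y$ is finite, its cells can be the singletons. Let $H_k(P|R)$ be the relative
entropy between the probabilities that $P$ and $R$ give to the $a_kb_k$ product
cells. With $\hat P_n$ the empirical distribution, the statistic at resolution $k$
is\footnote{Under assumption~\ref{ass:meas}, the set $\{(s,x,q):q\in C_s(x)\}$ is
analytic, as the projection of a Borel set of couplings. The infima and suprema
below are therefore measurable (Bertsekas and Shreve, 1978, proposition~7.47).
Measurable selections exist by their proposition~7.49.}
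\[
T_{n,k}(s):=\inf\{H_k(\hat P_n|R):\ R\in\RR_s(X_1,\dots,X_n)\}.
\]
Predictions are computed at the exact covariate values and only then aggregated.
Grouping therefore creates no bias, however irregular the model is in $x$.

\subsection{Critical values}
Set $\beta_k(t):=1$ for $t<a_kb_k$, and
\[
\beta_k(t):=\min\big\{1,\ e^{-t}(23\,t/a_k)^{a_kb_k}\big\}\quad\text{for }t\ge a_kb_k .
\]
This function is continuous and nonincreasing, with $\beta_k(\infty)=0$. For
$\alpha\in(0,1)$, define
\[
\hat p_n(s):=\min\Big\{1,\ \min_{k\le n}2^k\beta_k(nT_{n,k}(s))\Big\},\qquad
CR_n:=\{s\in\mathcal S:\hat p_n(s)>\alpha\}.
\]
Thus $s\in CR_n$ if and only if $nT_{n,k}(s)<c_k$ for all $k\le n$, where
$\beta_k(c_k)=2^{-k}\alpha$. We reject a hypothesis $S$ when
$CR_n\cap S=\varnothing$, that is, when
$\hat p_n(S):=\sup_{s\in S}\hat p_n(s)\le\alpha$.

\medskip\noindent\textbf{Example~\ref{ex:entry} continued:}
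Fix $\theta$. The entry thresholds of the $n$ markets cut the latent space into at
most $(2nr+1)^r$ boxes, on each of which all equilibrium sets are constant, as in
Gu, Russell and Stringham (2022). The distribution $Q$ matters only through the
probabilities of the boxes. Predicted frequencies are linear in the joint
probabilities of boxes and selected equilibria. Testing $\theta$ is therefore a
convex feasibility problem, whose size is polynomial in $n$ for fixed $r$.

\subsection{Finite-sample validity}

\begin{theorem}\label{thm:size}
For every $s$, every $n$, every $P^{(n)}\in\PP_s^{(n)}$ and every
$\alpha\in(0,1)$,
\[
P^{(n)}(\hat p_n(s)\le\alpha)\le\alpha .
\]
\end{theorem}

The proof bounds the effect of any selection by that of a priority ordering of the
outcomes within each covariate cell. Li and Henry (2022) use priority orderings to
compute critical values in models without covariates.

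The constants $c_k$ do not grow with $n$. Suppose that $CR_n$ contains the true
structure $s_0$, and let $s$ be any other element. By Pinsker's inequality, for
each $k\le n$, the structures $s$ and $s_0$ can produce cell frequencies within
$\sqrt{2c_k/n}$ of each other in total variation. The region thus has root-$n$
accuracy at each resolution, whatever the dimension of $s$.

\subsection{Refutable distributions}
For $R\in\bar\PP$ and $\bx\in\X^m$, let $d_m(R;\bx)$ be the $\rho$-distance from
$R$ to $\RR_S(\bx)$.

\begin{definition}[Sample closure]
The sample closure $\PP_S^*$ of $S$ is the set of $R\in\bar\PP$ such that
$R_X(\X)=1$ and
\[
e_m(R):=\int d_m(R;\bx)\,R_X^m(d\bx)\longrightarrow0\quad\text{as }m\to\infty .
\]
\end{definition}

Elements of $\PP_S^*$ may put mass on $\bar\Y\setminus\Y$, which represents
outcomes that escape to infinity. The bounds on competing tests use the following
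condition.

\begin{assumption}\label{ass:closed}
Let $\bx$ be a design and $q$ a weak limit on $\bar\Y$ of elements of
$\K_S(\bx)$. For every $\varepsilon>0$ there is $q'\in\K_S(\bx)$ such that
$q_i(A)\le q_i'(A)+\varepsilon$ for all $i$ and all Borel $A\subseteq\Y$.
\end{assumption}

The assumption concerns one finite design at a time, so it requires no regularity
in the covariates. \emph{If $\Y$ is finite, it holds for every hypothesis}, as in
examples~\ref{ex:entry}, \ref{ex:choice} and~\ref{ex:logit}. Section~\ref{sec:refine}
discusses continuous outcomes.

\begin{theorem}[Dichotomy]\label{thm:dich}
Let $S$ satisfy assumption~\ref{ass:closed} and let $P\in\PP$.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item If $P\in\PP_S^*$, then $P^n\phi_n\le\size_S(\phi_n)$ for every $n$ and every
test $\phi_n$.
\item If $P\notin\PP_S^*$, then $P^n(CR_n\cap S\ne\varnothing)$ tends to zero
exponentially fast.
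\end{enumerate}
\end{theorem}

Part~(i) also constrains procedures that are only asymptotically valid, as long as
their validity is uniform over the null. Its proof must handle discontinuous
tests, although the sample closure is defined by weak convergence. We show that
the size of a test on $n$ observations controls its rejection rate on random
designs of a fixed length $m$, up to an error $n^2/m$. On such designs the test can
be replaced with a continuous one. The resulting bound can only improve as the
design grows, so it passes to the sample closure.

\subsection{Efficiency}
For $P\in\PP$ and $\eta\ge0$, define
\begin{align*}
I_S(P)&:=\inf\{H(P|R):\ R\in\PP_S^*,\ R_X=P_X\},\\
J_S(P,\eta)&:=\inf\{H(P'|P):\ P'\in\PP,\ I_S(P')\le\eta\}.
\end{align*}
By lemma~\ref{lem:sub}, $J_S(P,0)=\inf_{R\in\PP_S^*}H(R|P)$, and both $I_S(P)$ and
$J_S(P,0)$ are positive exactly when $P\notin\PP_S^*$. They may be infinite. The
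next theorem is our main result.

\begin{theorem}[Efficiency]\label{thm:eff}
Let $S$ satisfy assumption~\ref{ass:closed}, and let the data be i.i.d.\ from any
$P\in\PP$.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item \emph{Fixed level.} For every $\alpha\in(0,1)$ and all tests with
$\limsup_n\size_S(\phi_n)<1$,
\[
\limsup_n-\tfrac1n\log P^n(1-\phi_n)\ \le\ J_S(P,0)\ =\
\lim_n-\tfrac1n\log P^n(\hat p_n(S)>\alpha).
\]
\item \emph{$p$-values.} For all statistics $p_n'$ such that
$\size_S(1\{p_n'\le t\})\le t$ for all $t\in(0,1)$, almost surely,
\[
\limsup_n-\tfrac1n\log p_n'\ \le\ I_S(P)\ =\ \lim_n-\tfrac1n\log\hat p_n(S).
\]
\item \emph{Vanishing level.} For all $\eta'>\eta>0$ and all tests with
$\size_S(\phi_n)\le e^{-n\eta'}$,
\[
\limsup_n-\tfrac1n\log P^n(1-\phi_n)\ \le\ J_S(P,\eta)\ \le\
\liminf_n-\tfrac1n\log P^n(\hat p_n(S)>e^{-n\eta}).
\]
\end{enumerate}
\end{theorem}

The competitors may depend on $S$ and $P$, whereas the function
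$s\mapsto\hat p_n(s)$ depends on neither. When $0<I_S(P)<\infty$, part~(ii) has a
reading in terms of sample size. As $\alpha\to0$, the sample size from which $S$
remains rejected is $(1+o(1))\log(1/\alpha)/I_S(P)$, and no valid procedure has a
smaller leading constant.

The next result shows that dependent selection does not reduce these rates.

\begin{theorem}[Dependent selection]\label{thm:dep}
Let $S$ satisfy assumption~\ref{ass:closed}, and let the covariates be i.i.d.\
from $\mu$.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item For almost every covariate sequence, every triangular array of outcomes for
which $\hat P_n$ converges to some $P\in\PP$ satisfies
$\liminf_n-\frac1n\log\hat p_n(S)\ge I_S(P)$.
\item Let $s_0$ have compact predicted sets, and let $\omega_n$ be the supremum of
$P^{(n)}(\hat p_n(S)>\alpha)$ over all $P^{(n)}\in\PP_{s_0}^{(n)}$ with covariate
distribution $\mu^n$. Then
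\[
\lim_n-\tfrac1n\log\omega_n=\inf\{J_S(P,0):\ P\in\PP_{s_0},\ P_X=\mu\}.
\]
\end{enumerate}
\end{theorem}

By theorem~\ref{thm:eff}(i), no test has a better worst-case rate than the one
in~(ii), even when selection is known to be i.i.d.\ under both the null and the
alternative.

\subsection{Maximal consistency}
We now extend maximal consistency to all hypotheses, and from exchangeable to
stationary data. For stationary data we use blocks. Given $L\ge1$ and $0\le o<L$,
drop the first $o$ observations and group the others into consecutive blocks of
length $L$. A block is one observation from the \emph{block model}, which has
latent distribution $Q_s^L$ and products of $L$ predicted sets. Let
$\hat p_n^{L,o}(s)$ be the $p$-value in that model, and let $\tilde p_n(s)$ be the
minimum of $L2^L\hat p_n^{L,o}(s)$ over all $(L,o)$ that leave at least one block.
Theorem~\ref{thm:size} holds for $\tilde p_n$ by a union bound. Since
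$\tilde p_n\le2\hat p_n$, it also retains the rates above.

\begin{theorem}[Maximal consistency]\label{thm:max}
\leavevmode
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item Let $S$ satisfy assumption~\ref{ass:closed} and let the data be infinitely
exchangeable. If some tests with $\limsup_n\size_S(\phi_n)<1$ have power tending
to one, then $\hat p_n(S)\to0$ almost surely.
\item Let $S$ satisfy assumption~\ref{ass:closed} in every block model and let the
data be stationary. If some tests of level $\alpha$ over
$\bigcup_{s\in S}\PP_s^{(n)}$ have power tending to one, then
$\sup_{s\in S}\tilde p_n(s)\to0$ almost surely.
\end{enumerate}
\end{theorem}

\section{Refinements}\label{sec:refine}

\subsection{Closed models}
Call $S$ a \emph{closed model} if $S$ is compact, $s\mapsto Q_s$ is weakly
continuous on $S$, and the graph of $\Gamma$ is closed in
$S\times\U\times\X\times\Y$. Its block models are then closed as well.

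\begin{proposition}\label{prop:closed}
A closed model satisfies assumption~\ref{ass:closed}, and $\PP_S^*\cap\PP=\PP_S$.
The rates $I_S$ and $J_S$ are unchanged if $\PP_S^*$ is replaced with $\PP_S$.
\end{proposition}

Closed models include a single structure with a closed graph, which is the
parametric case. They also include examples~\ref{ex:entry} and~\ref{ex:auction},
and all their closed subsets. In example~\ref{ex:entry}, requiring finite shocks
changes neither the test of $\theta$ nor its rates, because large finite shocks
give the same traces as infinite ones.

\subsection{Subvectors and counterfactuals}
Let $\tau$ be a Borel map from $\mathcal S$ to a compact metric space. A
\emph{ball} is a closed ball of positive radius in that space. Define
\[
\Theta^*(P):=\{t:\ P\in\PP^*_{\tau^{-1}(V)}\text{ for every ball $V$ centered at }t\},
\]
with $\PP^*_\varnothing:=\varnothing$.

\begin{corollary}\label{cor:proj}
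Suppose that $\tau^{-1}(V)$ satisfies assumption~\ref{ass:closed} for every ball
$V$, and that the data are i.i.d.\ from $P$. For every open $O\supseteq\Theta^*(P)$,
the probability that $\tau(CR_n)\not\subseteq O$ tends to zero exponentially fast.
Conversely, consider any region that covers $\tau(s)$ with probability at least
$1-\alpha$ under $P_0^n$, for all $s$ and all $P_0\in\PP_s$. It meets each ball
centered in $\Theta^*(P)$ with probability at least $1-\alpha$.
\end{corollary}

\noindent\textbf{Example~\ref{ex:logit} continued:}
Let $\tau(\theta,g)=\theta$, let the truth be $(\theta_0,0)$, and let $D$ be a fair
coin independent of $Z$. Then $\theta_0$ is point identified.

Suppose that $Z$ has no atoms. The $z_i$ in a random design are then distinct, so
the values $g(z_i)$ range freely over $[-M,M]$. The trace is that of an
\emph{incomplete} closed model, in which $y=1$ is predicted when $u\le\theta d+M$
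and $y=0$ when $u\ge\theta d-M$. Proposition~\ref{prop:closed} gives
\[
\Theta^*(P)=[\theta_0-M,\theta_0+M]\cap\Theta .
\]
For $\theta\ne\theta_0$ in this interval, $P$ cannot be rejected, although it is at
a positive total variation distance from the null. Related failures of uniform
inference appear in Robins and Ritov (1997).

Suppose instead that $Z$ is constant. Then $g$ takes a single value on the design,
and $\Theta^*(P)=\{\theta_0\}$. Yet $P$ is a weak limit of null distributions for
every $\theta$ in the interval above, as one sees by shifting $Z$ slightly when
$D=1$. The sample closure thus differs from both the total variation closure and
the weak closure.

\subsection{The closure condition}
Assumption~\ref{ass:closed} is not used in theorem~\ref{thm:size} or in the lower
bounds on our rates. It is used to bound competitors, and for competitors that are
lower semicontinuous in the outcomes it is not needed (remark~\ref{rem:ext}).
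Without some such restriction, an optimal test need not exist.

\begin{proposition}\label{prop:counter}
Let $Y=U\in\{0,1\}^{\mathbb N}$, with no covariates. Let $S$ state that $Q$ is
absolutely continuous with respect to the distribution of fair coin tosses. There
is a family $(P_g)$ such that each $P_g$ is rejected with probability one by a test
of size zero, but no sequence of tests of size at most $\alpha<1$ is consistent
against every $P_g$.
\end{proposition}

\section*{Discussion}
Finite-sample inference in incomplete models does not require a parametric
distribution for the shocks. With finitely many outcomes, one region refutes every
hypothesis that can be refuted, at the best exponential rate. The sample closure
tells us which identifying restrictions a valid procedure can exploit when the
covariate distribution is unrestricted.

The results have limits. Coverage is valid but not exact, and the constants in
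$\beta_k$ are conservative. Any valid $p$-value below $\hat p_n$, for instance one
calibrated by simulation, has the same rates. Efficiency is established to
exponential order, and we do not claim optimal power against root-$n$ local
alternatives. Finally, the optimization over $S$ is convex in
example~\ref{ex:entry} for fixed $\theta$, but it may be hard for other
hypotheses.

\appendix

\section{Proofs of results in the main text}\label{sec:proofs}

\begin{proof}[Proof of theorem~\ref{thm:size}]
Condition on the design $\bx$, fix $k$, and write $a=a_k$ and $b=b_k$. It suffices
to show that $\Pr(nT_{n,k}(s)\ge t)\le\beta_k(t)$ for $t\ge ab$. A union bound at
the values $c_k$ then gives the theorem. For $N,\nu\ge0$, let
\[
h(N,\nu):=N\log(N/\nu)-N+\nu=\sup_{\psi\in\mathbb R}\{\psi N-\nu(e^\psi-1)\}.
\]
Index the product cells by $c$, with observed counts $N_c$. Then
$nH_k(\hat P_n|R)=\sum_ch(N_c,nR(c))$.

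\emph{Step 1: reduction to priority rules.}
A priority rule $\sigma$ assigns an ordering of the outcome cells to each covariate
cell. There are $(b!)^a\le b^{ab}$ rules. Under $\sigma$, observation $i$ is placed
in the first outcome cell that meets $\Gamma_s(U_i,x_i)$. Call the resulting counts
$N^\sigma_c$ and their expectations $\nu^\sigma_c$. By measurable selection,
$\nu^\sigma/n$ is the vector of cell probabilities of an element of $\RR_s(\bx)$.
Since $\RR_s(\bx)$ is convex, the same is true of $\nu/n$ for every $\nu$ in the
convex hull $\mathcal N$ of the $\nu^\sigma$. Hence
\[
nT_{n,k}(s)\le\min_{\nu\in\mathcal N}\sup_\psi\sum_c\{\psi_cN_c-\nu_c(e^{\psi_c}-1)\}
=\sup_\psi\min_{\nu\in\mathcal N}\sum_c\{\psi_cN_c-\nu_c(e^{\psi_c}-1)\}.
\]
The equality is the minimax theorem: the objective is affine in $\nu$ and concave
in $\psi$, and $\mathcal N$ is compact. Given $\psi$, let $\sigma$ order the cells
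by decreasing $\psi$. Since $Y_i\in\Gamma_s(U_i,x_i)$, we have
$\sum_c\psi_cN_c\le\sum_c\psi_cN_c^\sigma$. Choosing $\nu=\nu^\sigma$ gives
\begin{equation}\label{eq:priority}
nT_{n,k}(s)\le\max_\sigma\sum_ch(N_c^\sigma,\nu_c^\sigma).
\end{equation}

\emph{Step 2: an exponential moment.}
Under a fixed rule, observations are placed independently. The inequality
$1+v\le e^v$ then gives, for every $\psi$,
\begin{equation}\label{eq:poisson}
\mathbb E\prod_c\exp\{\psi_cN_c^\sigma-\nu_c^\sigma(e^{\psi_c}-1)\}\le1 .
\end{equation}
Fix $\lambda\in[0,1)$ and $\nu>0$. For each integer $l\ge1$ there are at most two
points $z>0$ with $h(z,\nu)=l$. Give each slope $\psi=\log(z/\nu)$ the weight
$w_\psi=e^{1-(1-\lambda)l}$. For $l=0$, give $\psi=0$ the weight $e$. The weights
sum to at most $e(1+2/(1-\lambda))\le3e/(1-\lambda)$.

Given $N\ge0$, let $l\ge0$ be the smallest integer with $h(N,\nu)\le l+1$. If
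$l\ge1$, there is $z$ strictly between $\nu$ and $N$ with $h(z,\nu)=l$, and its
slope satisfies
\[
\psi N-\nu(e^\psi-1)=l+\psi(N-z)\ge l .
\]
If $l=0$, the same lower bound holds with $\psi=0$. Therefore
\[
e^{\lambda h(N,\nu)}\le\sum_\psi w_\psi\exp\{\psi N-\nu(e^\psi-1)\}.
\]
Multiply these bounds over the cells with $\nu_c^\sigma>0$. The other cells are
almost surely empty under $\sigma$. By \eqref{eq:priority} and \eqref{eq:poisson},
\[
\mathbb Ee^{\lambda nT_{n,k}(s)}\le\big(3eb/(1-\lambda)\big)^{ab}.
\]
Markov's inequality with $1-\lambda=ab/t$ gives the bound $e^{-t}(3e^2t/a)^{ab}$,
and $3e^2<23$.
\end{proof}

\begin{proof}[Proof of theorems~\ref{thm:dich}, \ref{thm:eff} and~\ref{thm:dep}]
\emph{Step 1: rates attained by our test.}
Apply lemma~\ref{lem:LD} with $\xi=(Y,X)\sim P$ and $G(\xi)=\{Y\}$, so that
$\mathcal M=\{P\}$. The levels $\alpha_n=\alpha$ and $\alpha_n=e^{-n\eta}$ show that
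our rates in theorem~\ref{thm:eff}(i) and~(iii) are at least $J_S(P,0)$ and
$J_S(P,\eta)$. With lemma~\ref{lem:sub}(iii), this proves
theorem~\ref{thm:dich}(ii).

Next apply lemma~\ref{lem:LD} with $\xi=(U,X)\sim Q_{s_0}\otimes\mu$ and
$G=\Gamma_{s_0}$. It shows that the rate in theorem~\ref{thm:dep}(ii) is at least
the stated infimum.

By the strong law for $U$-statistics, almost every i.i.d.\ covariate sequence gives
designs that are regular for $\mu$, as defined before lemma~\ref{lem:limit}. Fix
such a sequence, and outcomes with $\hat P_n\to P$. If $\hat p_n(S)>e^{-n\eta}$
infinitely often, lemma~\ref{lem:limit} gives $I_S(P)\le\eta$. This proves
theorem~\ref{thm:dep}(i). It also shows that our rate in theorem~\ref{thm:eff}(ii)
is at least $I_S(P)$.

\emph{Step 2: bounds on competitors.}
Theorem~\ref{thm:dich}(i) is lemma~\ref{lem:dom}. The other bounds combine that
lemma with the classical change of measure. Suppose that $K:=H(R'|R'')<\infty$, and
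fix $\varepsilon>0$. Let $E_n$ be the event that the sample average of
$\log(dR'/dR'')$ is at most $K+\varepsilon$. Under i.i.d.\ sampling from $R'$,
almost surely $E_n$ holds for all large $n$. For $0\le f\le1$,
\begin{equation}\label{eq:change}
(R')^n(f1_{E_n})\le e^{n(K+\varepsilon)}(R'')^nf .
\end{equation}

For theorem~\ref{thm:eff}(i), take $R\in\PP_S^*$ with $H(R|P)<\infty$.
Lemma~\ref{lem:dom} gives $\liminf_nR^n(1-\phi_n)>0$. By \eqref{eq:change} with
$(R',R'')=(R,P)$ and $f=1-\phi_n$, the rate of $\phi_n$ is at most
$H(R|P)+\varepsilon$.

For~(ii), take $R\in\PP_S^*$ with $K=H(P|R)<\infty$, and let
$f=1\{p_n'\le e^{-n(K+2\varepsilon)}\}$. Lemma~\ref{lem:dom} and \eqref{eq:change}
give $P^n(f1_{E_n})\le e^{-n\varepsilon}$. By the Borel--Cantelli lemma, the rate of
$p_n'$ is almost surely at most $K+2\varepsilon$.

For~(iii), take $P'$ with $I_S(P')\le\eta$ and $H(P'|P)<\infty$, and then
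$R\in\PP_S^*$ with $H(P'|R)<\eta'$. Lemma~\ref{lem:dom} and \eqref{eq:change}, with
$(R',R'')=(P',R)$ and $\varepsilon$ small, give $(P')^n\phi_n\to0$. A second
application of \eqref{eq:change}, with $(R',R'')=(P',P)$ and $f=1-\phi_n$, bounds
the rate of $\phi_n$ by $H(P'|P)+\varepsilon$.

In each case, let $\varepsilon\to0$ and take the infimum.

\emph{Step 3: equalities.}
By theorem~\ref{thm:size}, step~2 applies to our own test and $p$-value. This gives
the equalities in theorem~\ref{thm:eff}. For each $P\in\PP_{s_0}$ with $P_X=\mu$ we
have $\omega_n\ge P^n(\hat p_n(S)>\alpha)$, which completes
theorem~\ref{thm:dep}(ii).
\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:max}]
Write the process as a mixture of i.i.d.\ components in~(i), as in Li and Henry
(2022), and of ergodic components in~(ii). Along a subsequence, the power of
$\phi_n$ tends to one under almost every component. In~(i), such a component lies
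outside $\PP_S^*$ by theorem~\ref{thm:dich}(i), and theorem~\ref{thm:eff}(ii)
concludes.

In~(ii), fix such a component and choose $L$ with $\mathbb E\phi_L>\alpha$. Work in
the block model of length $L$. As in the proof of lemma~\ref{lem:dom}, take an upper
semicontinuous $0\le g\le\phi_L$ with $\mathbb Eg>\alpha$, and continuous
$g_l\downarrow g$ with values in $[0,1]$. For a single block of covariates
$x\in\X^L$, let
\[
F_l(x):=\sup_{q\in\K_S(x)}\int g_l(y,x)\,q(dy).
\]
Each $q\otimes\delta_x$ belongs to $\bigcup_{s\in S}\PP_s^{(L)}$. The argument for
\eqref{eq:dini} therefore gives $\lim_lF_l(x)\le\alpha$. Hence
$\kappa:=\mathbb E(g_l-F_l)>0$ for some $l$.

By the ergodic theorem, almost surely, for every large $n$ some offset $o$ has an
empirical block distribution $\hat P$ with $\hat P(g_l-F_l)\ge\kappa/2$. Every $R$
that $S$ predicts on this block design satisfies $Rg_l\le\hat PF_l$. So
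$\hat Pg_l-Rg_l\ge\kappa/2$. Fix $k$ such that $g_l$ varies by at most $\kappa/8$ on
each cell. The cell probabilities of $\hat P$ and $R$ then differ by at least
$\kappa/4$ in total variation. By Pinsker's inequality, the statistic at resolution
$k$ is at least $\kappa^2/8$ for all $s\in S$, and the result follows.
\end{proof}

\begin{proof}[Proof of proposition~\ref{prop:closed}]
Suppose that $P_l\in\PP_{s_l}$, that $s_l\to s$ in $S$, and that $P_l\to R$ with
$R_X(\X)=1$. We claim that some $P_0\in\PP_s$ has covariate marginal $R_X$ and
satisfies $P_0\ge R$ on $\Y\times\X$.

The joint distributions of $(U,X,Y)$ that generate the $P_l$ are tight on
$\U\times\bar\X\times\bar\Y$. Under any limit point, $U\sim Q_s$ is independent of
$X$, $(Y,X)\sim R$, and $(s,U,X,Y)$ lies in the closure of the graph. Thus
$Y\in\Gamma_s(U,X)$ almost surely on $\{Y\in\Y\}$. On the complementary event,
replace $Y$ with a measurable selection from $\Gamma_s(U,X)$. This proves the claim.

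To verify assumption~\ref{ass:closed}, extract a convergent sequence of structures
and apply the claim with $X$ fixed at each $x_i$ in turn. Next, each $R\in\PP_S^*$
is a limit of elements of $\PP_S$, so the claim gives $P_0\in\PP_S$ that dominates
$R$ on $\Y\times\X$. Then $H(P|P_0)\le H(P|R)$ for all $P\in\PP$, and $P_0=R$ if
$R\in\PP$. Finally, $\PP_S\subseteq\PP_S^*$ by theorems~\ref{thm:size}
and~\ref{thm:dich}(ii).
\end{proof}

\begin{proof}[Proof of corollary~\ref{cor:proj}]
The complement of $O$ is compact, so it is covered by finitely many balls $V$ with
$P\notin\PP^*_{\tau^{-1}(V)}$. Apply theorem~\ref{thm:dich}(ii) to each. For the
converse, apply theorem~\ref{thm:dich}(i) to the test that rejects $\tau^{-1}(V)$
when the region misses $V$.
\end{proof}

\begin{proof}[Proof of proposition~\ref{prop:counter}]
Let $g=(g_l)_{l\ge1}$, with $g_l:\{0,1\}^l\to\{0,1\}$. Under $P_g$, the odd digits
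of $Y$ are fair coins, and digit $2l$ is $g_l$ of the first $l$ odd digits. The
support of $P_g$ is null under coin tossing. Rejecting when $Y_1$ falls in it has
size zero and power one.

Let $P_{g,L}$ use $g_l$ for $l<L$ and fair coins for all other digits. Then
$P_{g,L}\in\PP_S$. Draw the values of all the $g_l$ as independent fair coins. With
probability at least $1-n^22^{-L}$, the first $L$ odd digits differ across all $n$
observations. In that case, the even digits from position $2L$ on are independent
fair coins once $g$ is averaged out. Hence
\[
\mathbb E_gP_g^n\phi_n\le\mathbb E_gP_{g,L}^n\phi_n+n^22^{-L}\le\alpha+n^22^{-L}.
\]
Letting $L\to\infty$ gives $\mathbb E_gP_g^n\phi_n\le\alpha$ for all $n$. By
dominated convergence, $P_g^n\phi_n$ cannot tend to one for every $g$.
\end{proof}

\section{Lemmas required for the proofs}\label{sec:lemmas}

We use throughout that $d_m(R;\bx)$ is bounded by $2$ and is $1$-Lipschitz in $R$.

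\begin{lemma}[Subdesigns]\label{lem:sub}
\leavevmode
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item For $R\in\bar\PP$, $\bx\in\X^N$ and $m\le N$, we have
$\Av_{\bx}d_m(R;\cdot)\le d_N(R;\bx)+m^{-1/2}$.
\item If $R\in\PP_S^*$, then $e_m(R)\le m^{-1/2}$ for all $m$.
\item For $P\in\PP$, we have $J_S(P,0)=\inf_{R\in\PP_S^*}H(R|P)$. Each of $I_S(P)$
and $J_S(P,0)$ vanishes if and only if $P\in\PP_S^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $R'\in\RR_S(\bx)$ be generated by $q\in\K_S(\bx)$. Draw $m$ indices without
replacement. The restriction of $q$ belongs to the trace on the resulting
subdesign, and generates some $R''$. For $|f|\le1$, the variable $R''f$ has mean
$R'f$ and variance at most $1/m$. So $\mathbb E\rho(R',R'')\le m^{-1/2}$, and the
triangle inequality gives~(i). Integrating against $R_X^N$ and letting $N\to\infty$
gives~(ii).

Each $e_m$ is continuous in total variation, so (ii) shows that $\PP_S^*$ is closed
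in total variation. By Pinsker's inequality, $I_S$ vanishes exactly on
$\PP_S^*\cap\PP$. This gives the formula for $J_S(P,0)$, and Pinsker's inequality
gives its zero set.
\end{proof}

\begin{lemma}[Size extends to the sample closure]\label{lem:dom}
Let $S$ satisfy assumption~\ref{ass:closed}, and let $\phi$ be a test on $n$
observations, extended by zero outside $(\Y\times\X)^n$. Then
$R^n\phi\le\size_S(\phi)$ for every $R\in\PP_S^*$.
\end{lemma}

\begin{proof}
Let $\bx$ be a design of length $m\ge n$, let $q_1,\dots,q_m$ be distributions on
$\bar\Y$, and let $0\le f\le1$. Define $W(f;q,\bx)$ as the average of
\[
\int f\,d\big[(q_{i_1}\otimes\delta_{x_{i_1}})\otimes\dots\otimes
(q_{i_n}\otimes\delta_{x_{i_n}})\big]
\]
over tuples of distinct indices. Indices drawn with replacement contain a repetition
with probability at most $n^2/m$. Hence
\begin{equation}\label{eq:UV}
\Big|W(f;q,\bx)-\Big(\frac1m\sum_iq_i\otimes\delta_{x_i}\Big)^nf\Big|\le\frac{n^2}m .
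\end{equation}
Set $v_m(f):=\int\sup_{q\in\K_S(\bx)}W(f;q,\bx)\,R_X^m(d\bx)$.

\emph{Step 1: continuous functions.}
On a design of length $N\ge m$, $W$ is the average of its values on the subdesigns
of length $m$. Traces restrict to traces, so $v_N(f)\le v_m(f)$. If $f$ is
continuous, so is $R'\mapsto(R')^nf$. Since $e_N(R)\to0$, \eqref{eq:UV} then gives
$R^nf\le\liminf_Nv_N(f)$. Therefore
\begin{equation}\label{eq:cont}
R^nf\le v_m(f)\quad\text{for all continuous $f$ and all $m\ge n$.}
\end{equation}

\emph{Step 2: a fixed design.}
Fix $\varepsilon>0$. By inner regularity of $R^n$, there is an upper semicontinuous
$g$ with $0\le g\le\phi$ everywhere and $R^ng\ge R^n\phi-\varepsilon$. Take
continuous $g_l\downarrow g$ with values in $[0,1]$. Fix $\bx\in\X^m$, and let
$\bar\K$ be the weak closure of $\K_S(\bx)$, which is compact. The continuous
functions $q\mapsto W(g_l;q,\bx)$ decrease to $W(g;q,\bx)$. By compactness, their
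maxima over $\bar\K$ decrease to the supremum of the limit. Thus
\begin{equation}\label{eq:dini}
\lim_l\sup_{q\in\K_S(\bx)}W(g_l;q,\bx)\le\sup_{q\in\bar\K}W(\phi;q,\bx)
=\sup_{q\in\K_S(\bx)}W(\phi;q,\bx).
\end{equation}
To see the equality, take $q\in\bar\K$ and let $q'$ be given by
assumption~\ref{ass:closed} with tolerance $\varepsilon'$. Since $\phi$ vanishes
when an outcome lies outside $\Y$, replacing one factor at a time gives
$W(\phi;q,\bx)\le W(\phi;q',\bx)+n\varepsilon'$.

\emph{Step 3: conclusion.}
Since $\RR_S(\bx)\subseteq\PP_S$, \eqref{eq:UV} bounds the right side of
\eqref{eq:dini} by $\size_S(\phi)+n^2/m$. By \eqref{eq:cont} and dominated
convergence,
\[
R^n\phi-\varepsilon\le\lim_lR^ng_l\le\lim_lv_m(g_l)\le\size_S(\phi)+n^2/m .
\]
Let $m\to\infty$ and $\varepsilon\to0$.
\end{proof}

\begin{remark}\label{rem:ext}
If $\phi$ is lower semicontinuous in the outcomes for fixed covariates, the equality
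in \eqref{eq:dini} follows from the portmanteau theorem. The lemma then holds
without assumption~\ref{ass:closed}.
\end{remark}

Fix a countable dense subset $\mathcal D$ of $\bar\PP$. Let $\mu$ be a distribution
on $\X$. Designs $\bx^j$ of lengths $n_j\to\infty$ are \emph{regular for $\mu$} if
their empirical distributions converge to $\mu$ and
\[
\Av_{\bx^j}d_m(R;\cdot)\longrightarrow\int d_m(R;\bx)\,\mu^m(d\bx)
\quad\text{for all $m$ and all $R\in\mathcal D$.}
\]
By the Lipschitz property, the convergence then holds for all $R\in\bar\PP$.

\begin{lemma}[Limits of accepted samples]\label{lem:limit}
Consider samples of sizes $n_j\to\infty$ whose empirical distributions $\hat P_j$
converge to $P'\in\PP$, and whose designs $\bx^j$ are regular for $P'_X$. If
$\hat p_{n_j}(S)>\alpha_j$ and $\limsup_j-n_j^{-1}\log\alpha_j\le\eta$, then
$I_S(P')\le\eta$.
\end{lemma}

\begin{proof}
Choose $s_j\in S$ with $\hat p_{n_j}(s_j)>\alpha_j$. For fixed $k$ and $t>0$, we have
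$\beta_k(nt)=e^{-nt+o(n)}$. Since $\beta_k$ is nonincreasing, it follows that
$\limsup_jT_{n_j,k}(s_j)\le\eta$. A diagonal argument gives $k_j\to\infty$ and
$R_j\in\RR_S(\bx^j)$ with $H_{k_j}(\hat P_j|R_j)\le\eta+o(1)$. Along a subsequence,
$R_j\to R$, and $R_X=P'_X$.

A continuous $\psi$ is the uniform limit of functions $\psi_j$ that are constant on
the cells at resolution $k_j$. By \eqref{eq:DV} on these cells,
$\hat P_j\psi_j-\log R_je^{\psi_j}\le\eta+o(1)$. In the limit,
$P'\psi-\log Re^\psi\le\eta$. Thus $H(P'|R)\le\eta$.

By lemma~\ref{lem:sub}(i), $\Av_{\bx^j}d_m(R;\cdot)\le\rho(R,R_j)+m^{-1/2}$.
Regularity gives $e_m(R)\le m^{-1/2}$ for every $m$, so $R\in\PP_S^*$.
\end{proof}

The next lemma is a form of Sanov's theorem for $U$-statistics (see Eichelsbacher
and Schmock, 2002). We prove the version we need.

\begin{lemma}\label{lem:tilt}
Let $\pi$ be a distribution on a compact metric space $\Xi$. Let $\mathcal F$ be a
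countable family of bounded measurable functions, each defined on some $\Xi^m$.
Suppose that $\limsup_n\frac1n\log\pi^n(A_n)>-c$, with $c<\infty$. Then there are
$n_j\to\infty$, samples $\xi^j\in A_{n_j}$, and $\pi'$ with $H(\pi'|\pi)\le c$, such
that the empirical distributions of the $\xi^j$ converge to $\pi'$ and
$\Av_{\xi^j}D\to(\pi')^mD$ for every $D\in\mathcal F$.
\end{lemma}

\begin{proof}
For $D\in\mathcal F$ and each integer $t\ge1$, choose a continuous $D_t$ such that
$r:=|D-D_t|$ satisfies $\pi^me^{tr}\le2$. This is possible because $D$ is an
$L^1(\pi^m)$ limit of uniformly bounded continuous functions. As in Hoeffding
(1963), $\Av_\xi r$ is an average, over permutations, of means of
$\lfloor n/m\rfloor$ i.i.d.\ terms. The inequalities of Jensen and Markov give
\begin{equation}\label{eq:bad}
\pi^n\big(\Av_\xi r>m(c+2)/t\big)\le\exp\{-\lfloor n/m\rfloor(m(c+2)-\log2)\},
\end{equation}
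which is below $e^{-nc}$ for large $n$.

The set $\Lambda:=\{\pi':H(\pi'|\pi)\le c\}$ is weakly compact. Fix a metric for weak
convergence. By Sanov's theorem (Dembo and Zeitouni, 1998, theorem~6.2.10), the
empirical distribution is at distance at least $1/j$ from $\Lambda$ with probability
at most $e^{-nc+o(n)}$.

Enumerate the pairs $(D,t)$. For each $j$, the assumption on $A_n$ yields $n_j\ge j$
and $\xi^j\in A_{n_j}$ with two properties. Its empirical distribution is within
$1/j$ of $\Lambda$, and it avoids the events in \eqref{eq:bad} for the first $j$
pairs. Along a subsequence, the empirical distributions converge to some
$\pi'\in\Lambda$. Continuity gives $\Av_{\xi^j}D_t\to(\pi')^mD_t$, and \eqref{eq:DV}
gives $(\pi')^mr\le(mc+\log2)/t$. Hence
\[
\limsup_j|\Av_{\xi^j}D-(\pi')^mD|\le m(2c+3)/t .
\]
Let $t\to\infty$.
\end{proof}

\begin{lemma}[Probability of acceptance]\label{lem:LD}
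Let $\xi=(\zeta,X)$ have distribution $\pi$ on the product of a Polish space and
$\X$. Let the sets $G(\xi)\subseteq\Y$ be nonempty and compact, with a Borel graph.
Let $\mathcal M$ be the set of distributions of $(Y,X)$ with $Y\in G(\xi)$ almost
surely. Let $A_n$ be the set of $(\xi_i)_{i\le n}$ for which some outcomes
$y_i\in G(\xi_i)$ give $\hat p_n(S)>\alpha_n$. If $-\frac1n\log\alpha_n\to\eta$, then
\[
\liminf_n-\tfrac1n\log\pi^n(A_n)\ge\inf_{P\in\mathcal M}J_S(P,\eta).
\]
\end{lemma}

\begin{proof}
Suppose that the left side is below $c<\infty$. We find $P\in\mathcal M$ with
$J_S(P,\eta)\le c$. Let $\Xi$ be the product of $\bar\X$ and a metric
compactification of the space of $\zeta$. Functions are extended by zero to the
added points, which form a $\pi$-null set.

Let $\delta(\xi,y)$ be the distance in $\bar\Y$ from $y$ to $G(\xi)$. The map
$\xi\mapsto\delta(\xi,\cdot)$ is bounded and measurable with values in the separable
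space $C(\bar\Y)$. Hence there are uniformly bounded continuous functions $\delta_l$
on $\Xi\times\bar\Y$ such that $r_l(\xi):=\sup_y|\delta(\xi,y)-\delta_l(\xi,y)|$
tends to zero in $L^1(\pi)$.

Apply lemma~\ref{lem:tilt} to the family made of the $r_l$ and of the functions
$d_m(R;\cdot)$ of the covariates, for $m\ge1$ and $R\in\mathcal D$. We obtain
$\pi'\ll\pi$ and samples $\xi^j\in A_{n_j}$ whose designs are regular for $\pi'_X$.
Attach to each sample the outcomes that place it in $A_{n_j}$. Along a subsequence,
the empirical distributions of the pairs $(\xi_i,y_i)$ converge to some $\Pi$ with
first marginal $\pi'$.

In each sample $\delta(\xi_i,y_i)=0$, so $\delta_l(\xi_i,y_i)\le r_l(\xi_i)$. In the
limit, $\Pi\delta_l\le\pi'r_l$, and therefore $\Pi\delta\le2\pi'r_l\to0$. Thus
$Y\in G(\xi)$ almost surely under $\Pi$. The distribution $P'$ of $(Y,X)$ under
$\Pi$ then belongs to $\PP$, and lemma~\ref{lem:limit} gives $I_S(P')\le\eta$.

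Take the conditional distribution of $Y$ given $\xi$ under $\Pi$. On the $\pi'$-null
set where it is not concentrated on $G(\xi)$, replace it with a measurable selection
from $G(\xi)$. Combining this kernel with $\xi\sim\pi$ gives some $P\in\mathcal M$.
The same kernel maps $\pi'$ to $P'$ and $\pi$ to $P$, so
$H(P'|P)\le H(\pi'|\pi)\le c$. Hence $J_S(P,\eta)\le c$.
\end{proof}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Bahadur, R. R. (1967). Rates of convergence of estimates and test statistics.
\emph{Ann. Math. Statist.} 38.

Barber, R. F. (2020). Is distribution-free inference possible for binary regression?
\emph{Electron. J. Stat.} 14.

Barseghyan, L., M. Coughlin, F. Molinari and J. Teitelbaum (2021). Heterogeneous
choice sets and preferences. \emph{Econometrica} 89.

Bertanha, M. and M. Moreira (2020). Impossible inference in econometrics: theory and
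applications. \emph{J. Econometrics} 218.

Bertsekas, D. and S. Shreve (1978). \emph{Stochastic Optimal Control: The
Discrete-Time Case}. Academic Press.

Botosaru, I., I. Loh and C. Muris (2026). An adversarial approach for models with a
linear-in-measures representation: identification, computation, and inference.
arXiv:2609.32076.

Bugni, F., I. Canay and D. Kim (2026). Permutation tests for compatibility.
arXiv:2612.27481.

Canay, I. (2010). EL inference for partially identified models: large deviations
optimality and bootstrap validity. \emph{J. Econometrics} 156.

Canay, I. and T. Otsu (2012). Hodges--Lehmann optimality for testing moment
conditions. \emph{J. Econometrics} 171.

Canay, I., A. Santos and A. Shaikh (2013). On the testability of identification in
some nonparametric models with endogeneity. \emph{Econometrica} 81.

Chesher, A. and A. Rosen (2017). Generalized instrumental variable models.
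\emph{Econometrica} 85.

Dembo, A. and O. Zeitouni (1998). \emph{Large Deviations Techniques and
Applications}, 2nd ed. Springer.

Eichelsbacher, P. and U. Schmock (2002). Large deviations of $U$-empirical measures in
strong topologies and applications. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 38.

Epstein, L., H. Kaido and K. Seo (2016). Robust confidence regions for incomplete
models. \emph{Econometrica} 84.

Fang, Z., A. Santos, A. Shaikh and A. Torgovitsky (2023). Inference for large-scale
linear systems with known coefficients. \emph{Econometrica} 91.

Gao, W. Y. and M. Li (2026). Single-network finite-sample inference in strategic
network formation models. arXiv:2607.27505.

Gu, J., T. Russell and T. Stringham (2022). Counterfactual identification and latent
space enumeration in discrete outcome models. Working paper.

Haile, P. and E. Tamer (2003). Inference with an incomplete model of English auctions.
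\emph{J. Polit. Econ.} 111.

Hodges, J. L. and E. L. Lehmann (1956). The efficiency of some nonparametric
competitors of the $t$-test. \emph{Ann. Math. Statist.} 27.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables.
\emph{J. Amer. Statist. Assoc.} 58.

Hoeffding, W. (1965). Asymptotically optimal tests for multinomial distributions.
\emph{Ann. Math. Statist.} 36.

Jovanovic, B. (1989). Observable implications of models with multiple equilibria.
\emph{Econometrica} 57.

Kaido, H. and F. Molinari (2024). Information based inference in models with
set-valued predictions and misspecification. Working paper.

Kaido, H. and Y. Zhang (2019). Robust likelihood ratio tests for incomplete economic
models. arXiv:1910.04610.

Kaido, H. and Y. Zhang (2025). Universal inference for incomplete discrete choice
models. arXiv:2501.17973.

Kitamura, Y. (2001). Asymptotic optimality of empirical likelihood for testing moment
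restrictions. \emph{Econometrica} 69.

Kitamura, Y., A. Santos and A. Shaikh (2012). On the asymptotic optimality of
empirical likelihood for testing moment restrictions. \emph{Econometrica} 80.

Kitamura, Y. and J. Stoye (2018). Nonparametric analysis of random utility models.
\emph{Econometrica} 86.

Kraft, C. (1955). Some conditions for consistency and uniform consistency of
statistical procedures. \emph{Univ. California Publ. Statist.} 2.

Li, L. (2026). Identification and counterfactual analysis in incomplete models with
support and moment restrictions. arXiv:2603.07722.

Li, L. and M. Henry (2022). Finite-sample inference in partially identified and
incomplete models. arXiv:2204.00473, revised version.

Robins, J. and Y. Ritov (1997). Toward a curse of dimensionality appropriate (CODA)
asymptotic theory for semi-parametric models. \emph{Stat. Med.} 16.

Shah, R. and J. Peters (2020). The hardness of conditional independence testing and
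the generalised covariance measure. \emph{Ann. Statist.} 48.

Tamer, E. (2003). Incomplete simultaneous discrete response model with multiple
equilibria. \emph{Rev. Econ. Stud.} 70.

Tusn\'ady, G. (1977). On asymptotically optimal tests. \emph{Ann. Statist.} 5.

Zeitouni, O. and M. Gutman (1991). On universal hypotheses testing via large
deviations. \emph{IEEE Trans. Inform. Theory} 37.
\par}

\end{document}
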